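# INTEGER RELATIONS AMONG ROOTS LIMIT ONE-HEAD POLYNOMIAL ATTENTION: A COLLAPSE THEOREM AT SMALL ERROR

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Polynomial attention of degree $p$ needs width $\Omega(N^{1/p})$ for associative recall over $N$ keys. A freely chosen feature map attains this bound, so the degrees form a strict hierarchy. We ask what survives when the kernel $f(\langle q,k\rangle)$ is fixed in advance. Our model has one layer and one head, its queries and keys do not read the values, and $f$ has at least two real roots. If these roots satisfy $\rho$ independent affine integer relations, exact recall needs width $\Omega(N^{1/(\rho+2)})$, whatever the degree. Some kernel attains this bound for each $\rho\le p-2$. We also prove a version that tolerates error, for simple roots satisfying a Diophantine condition. As a result, the hierarchy collapses at degree two for almost every such kernel: the optimal width is $\Theta(\sqrt N)$ at every error up to $N^{-p/2}$. At constant error and polylogarithmic norms, almost every such kernel needs width $N^{2/(p+2)-o(1)}$. In that regime we obtain the optimal exponent, $1/2$, for almost every cubic with three real roots, and leave higher degrees open.

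## 1 INTRODUCTION

A polynomial kernel lets attention run in time linear in the sequence length, and its degree is the natural measure of its power. Anonymous (2026) makes this precise through the kernel rank, one of five invariants in a completeness theorem for attention. On associative recall over $N$ keys, a single layer of degree $p$ needs width $\Omega(N^{1/p})$, and a suitable feature map achieves that width. Each additional degree therefore saves a polynomial factor (Lemma A.3, Proposition A.4 and Corollary B.3 there).

That construction chooses the feature map along with the weights. Many architectures instead fix a scalar function $f$ and score a query $q$ against a key $k$ by $f(\langle q,k\rangle)$. Remark D.8 of the same paper shows that the monomial $f(t)=t^p$ falls short of the kernel-rank bound. The monomial has only one root, and one might expect $p$ distinct real roots to remove the shortfall. Sometimes they do: the kernel $t(t-1)\cdots(t-p+1)$ recalls exactly at width $O(N^{1/p})$.

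We show that this is exceptional. The kernel $t(t-1)(t-2)$ needs width $\Theta(N^{1/3})$ for exact recall, while $t(t-1)(t-\sqrt2)$ needs $\Theta(N^{1/2})$. Their kernel ranks have the same order. What separates them is that the roots of the first satisfy an integer relation, $0-2\cdot1+2=0$.

### 1.1 Our Results

An *$f$-model* is one attention layer with one head and kernel $f(\langle q,k\rangle)$. Its queries and keys do not read the values, and its readout is arbitrary (Section 2). We write $\mathrm{AR}_N$ for associative recall over $N$ keys, and $T\ge1$ for a bound on the magnitude of the logits $\langle q,k\rangle$.

The *relation rank* $\rho$ of $f$ is the number of independent integer relations $\sum n_\alpha\alpha=0$ with $\sum n_\alpha=0$ among its distinct real roots. The roots are *Diophantine* if their nonzero integer combinations of this kind are never exceptionally small (Definition 3.2). Algebraic roots are Diophantine, and so are the roots of almost every polynomial.

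**Theorem 1.1 (Collapse theorem).** *Let $f$ be a real polynomial of degree $p$ with $m\ge2$ distinct real roots and relation rank $\rho$. Put $\ell=m-1-\rho$.*

*(i) Exact recall. If an $f$-model of width $d$ realizes $\mathrm{AR}_N$ exactly, then*
$$N\le\binom{(\ell+1)d+\rho+2}{\rho+2}+(2\ell+3)d. \tag{1}$$

*(ii) Stability. Suppose that the real roots are simple and Diophantine, and let $\gamma>0$. There is $C=C(f,\gamma)$ such that every $f$-model of width $d$ that realizes $\mathrm{AR}_N$ to error $\epsilon<1$ satisfies*
$$N\le C\,d^{\rho+2}\Big(1+\epsilon\,\min\{T,\sqrt d\}^{p}\,d^{(\ell-1)/2+\gamma}\Big). \tag{2}$$

*(iii) Sharpness. Some $f$-model realizes $\mathrm{AR}_N$ exactly at width $O(\sqrt N)$. For each $0\le\rho'\le p-2$, some kernel of degree $p$, with $p$ simple Diophantine real roots and relation rank $\rho'$, does so at width $O(N^{1/(\rho'+2)})$.*

The theorem and its proof have four consequences. Throughout, "almost every" refers to Lebesgue measure on the coefficients.

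1. For almost every $f$ of degree $p$ with at least two real roots, the optimal width is $\Theta(\sqrt N)$ at every error $\epsilon\le N^{-p/2}$. No bound on the weights is assumed. The Laguerre polynomials of degree $p\ge2$ are explicit examples (Corollary 4.2).
2. With polylogarithmic logits, the same kernels need width $N^{2/(p+2)-o(1)}$ at every error below 1 (Corollary 4.2). This exceeds the kernel-rank bound for all $p\ge3$.
3. For $p\geq 2$, exact recall at width $O(N^{1/p})$ requires $p$ distinct real roots whose differences have rational ratios (Corollary B.1).
4. With polylogarithmic logits, almost every cubic with three real roots needs width $N^{1/2-o(1)}$ at every error below 1 (Proposition B.2).

The error threshold in the first consequence has the right form. With unbounded logits, its exponent must grow linearly in $p$ (Proposition B.3).

### 1.2 Our Techniques

Recall forces the logits of non-matching keys to lie near roots of $f$. The roots generate an additive group, which we identify with $\mathbb Z^\ell$. Rounding each such logit to a root therefore labels it with a lattice point. A polynomial on the line needs degree $m$ to vanish on the roots. In $\mathbb R^\ell$, degree $\rho+2$ suffices to separate them from any other point.

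To use this, we must show that the array of lattice points has low rank, knowing only that one projection of it is close to a matrix of low rank. A pigeonhole argument finds small integer combinations of columns that nearly cancel. The Diophantine condition then forces their labels to cancel exactly. These cancellations complete the labels, diagonal included, to an array of rank $O(d)$. A dimension count bounds the rows whose new diagonal label is not a root, and diagonal dominance bounds the others.

### 1.3 Other Related Work

The closest result on attention is Remark D.8 of Anonymous (2026). For the monomial $t^p$, it gives width at least $N+1$ for exact recall, and $N^{2/p}$ up to a logarithm at fixed error when $p\ge2$. For kernels with $p$ distinct real roots, we know of no earlier recall bound with an exponent above $1/p$. Ghriss and Chakraborty (2026) study key packings for nonnegative kernels. Opazo (2026) bounds the feature rank of nonnegative kernels on a comparison task.

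The closest combinatorial work is that of Bukh (2017), on matrices with zero diagonal and off-diagonal entries in a finite set. He showed that an integer relation decides whether their order can be superlinear in their rank. Larman, Rogers and Seidel (1977) and Nozaki (2011) derived integrality conditions on the distances in large few-distance sets. The idea that low rank imposes arithmetic on the entries comes from these papers, which assume exact entries and a constant diagonal. To our knowledge, the bound by the number of relations and its stable form (2) are new.

## 2 PRELIMINARIES

We write $[n]=\{1,\dots,n\}$. Constants in asymptotic notation may depend on $f$.

### 2.1 The Task

We use the task as defined by Anonymous (2026). An input to $\mathrm{AR}_N$ has $N$ tokens, followed by a query $i\in[N]$. Each token carries a key and a value $v_j\in[-1,1]$, and the keys are a permutation of $[N]$. The target is the value whose key is $i$. A model *realizes* the task to error $\epsilon$ if its output at the query is within $\epsilon$ of the target on every input. Our lower bounds use only the inputs in which position $j$ has key $j$.

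### 2.2 The Layer

An $f$-model of width $d$ uses a *split embedding*. Token $j$ becomes $x_j=u_j+v_jw\in\mathbb R^d$, where $u_j$ depends only on its key and position. The query becomes a vector $x_{N+1}$ that depends only on $i$. The matrices $W_Q,W_K,W_V\in\mathbb R^{d\times d}$ satisfy $W_Qw=W_Kw=0$. The output is an arbitrary function of
$$x_{N+1}+\sum_{j=1}^{N+1}f\big(\langle W_Qx_{N+1},W_Kx_j\rangle\big)\,W_Vx_j. \tag{3}$$
Everything except $f$ may depend on $N$.

The *logit matrix* $M\in\mathbb R^{N\times N}$ has entry $M_{ij}=\langle W_Qx_{N+1},W_Ku_j\rangle$ for query $i$ and key $j$. The number $T\ge1$ bounds all $|M_{ij}|$. The norm convention of Anonymous (2026) allows bounded matrices and polylogarithmic token norms, and so gives $T=\mathrm{polylog}(N)$. We restrict $T$ only where we say so.

## 3 THE RELATION RANK

Let $Z_f$ be the set of real roots of $f$, with $m=|Z_f|\ge2$. Write $\Delta(t)$ for the distance from $t$ to $Z_f$.

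**Definition 3.1 (Root lattice and relation rank).** Fix $\alpha_0\in Z_f$. The differences $\alpha-\alpha_0$, for $\alpha\in Z_f$, generate a free abelian subgroup of $\mathbb R$. Let $\ell$ be its rank, and let the coordinates of $\beta\in\mathbb R^\ell$ be a basis of it. There is a unique set $\Lambda\subset\mathbb Z^\ell$ with $Z_f=\alpha_0+\beta\cdot\Lambda$. The relation rank is $\rho=m-1-\ell$.

The coordinates of $\beta$ are linearly independent over $\mathbb Q$. The set $\Lambda$ has $\ell+1+\rho$ points and affinely spans $\mathbb R^\ell$. Table 1 gives examples.

**Definition 3.2 (Diophantine and generic).** A vector $\beta\in\mathbb R^\ell$ is *Diophantine* if for every $\theta>0$ there is $c>0$ with
$$|\beta\cdot u|\ge c\,\|u\|_\infty^{-(\ell-1)-\theta}\qquad\text{for all nonzero }u\in\mathbb Z^\ell. \tag{4}$$
The roots of $f$ are Diophantine if the vector $\beta$ of Definition 3.1 is. This does not depend on the basis. We call $f$ *generic* if it has at least two real roots, these are simple and Diophantine, and $\rho=0$.

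Schmidt (1970) proved that $\beta$ is Diophantine whenever its coordinates are real algebraic numbers that are linearly independent over $\mathbb Q$.

**Proposition 3.3 (Generic kernels).** *Among polynomials of degree $p$ with at least two real roots, the following are generic:*

*(a) almost every polynomial;*

*(b) every rational polynomial with distinct complex roots on which its Galois group acts doubly transitively.*

The Laguerre polynomial of degree $p$ has $p$ simple real roots, and its Galois group is $S_p$ (Schur, 1930). It is therefore generic for all $p\ge2$.

Table 1: Least width of an $f$-model that realizes $\mathrm{AR}_N$ exactly, by Theorem 1.1(i) and Proposition A.8.

| Kernel $f(t)$ | $\rho$ | Kernel-rank bound | Least width |
|---|---|---|---|
| $t(t-1)\cdots(t-p+1)$ | $p-2$ | $\Omega(N^{1/p})$ | $\Theta(N^{1/p})$ |
| $t(t-1)(t-2)(t+\sqrt2)$ | 1 | $\Omega(N^{1/4})$ | $\Theta(N^{1/3})$ |
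| $t(t-1)(t-\sqrt2)$ | 0 | $\Omega(N^{1/3})$ | $\Theta(N^{1/2})$ |
| Laguerre, degree $p$ | 0 | $\Omega(N^{1/p})$ | $\Theta(N^{1/2})$ |

## 4 THE COLLAPSE THEOREM

The lower bounds are statements about matrices. Call a square matrix $M$ *$\epsilon$-dominant for $f$* if every row satisfies
$$f(M_{ii})\ne0\qquad\text{and}\qquad\sum_{j\ne i}|f(M_{ij})|\le\epsilon\,|f(M_{ii})|.$$
Lemma A.1 shows that recall to error $\epsilon$ makes the logit matrix $\epsilon$-dominant.

**Theorem 4.1 (Matrix form of Theorem 1.1).** *Let $f$ be as in Theorem 1.1. Let $M\in\mathbb R^{N\times N}$ be $\epsilon$-dominant for $f$, with rank less than $d$ and entries of magnitude at most $T$, where $T\ge1$.*

*(i) If $\epsilon=0$, then (1) holds.*

*(ii) If the real roots of $f$ are simple and Diophantine, then (2) holds for every $\gamma>0$, with $C=C(f,\gamma)$.*

The first corollary reads the theorem at $\rho=0$.

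**Corollary 4.2 (Collapse at degree two).** *Let $f$ be generic, of degree $p$ and with $m$ real roots.*

*(a) For $0\le\epsilon\le N^{-p/2}$, the least width of an $f$-model that realizes $\mathrm{AR}_N$ to error $\epsilon$ is $\Theta(\sqrt N)$.*

*(b) If $T=N^{o(1)}$, then realization to any error below 1 needs width at least $N^{2/(m+2)-o(1)}$.*

Section A states the lemmas behind the theorem, Section B draws the remaining consequences, and Section C contains all proofs.

## AI USE STATEMENT

This paper, including its proofs, was written by Claude (Anthropic). The proofs have not been refereed or machine-checked.

## A THE MACHINERY OF THE PROOF

### A.1 From Recall to Roots

The first lemma passes from the model to its logit matrix.

**Lemma A.1 (Dominance).** *If an $f$-model of width $d$ realizes $\mathrm{AR}_N$ to error $\epsilon<1$, then its logit matrix has rank less than $d$ and is $\epsilon$-dominant for $f$.*

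The second gives up keys in exchange for precision.

**Lemma A.2 (Trimming).** *Let $f$ have degree $p$ and at least two real roots, all simple. There is $K=K(f)$ with the following property. Let $M\in\mathbb R^{N\times N}$ be $\epsilon$-dominant for $f$, with rank at most $r$ and entries of magnitude at most $T$, where $r,T\ge1$. Put $\tau=\min\{T,\sqrt r\}$, and let $n\ge r$ and $0<\eta\le1/2$. If*
$$N\ge Kn\,(1+\epsilon\tau^p/\eta),$$
*then $M$ has an $n\times n$ principal submatrix whose entries have magnitude at most $K\tau$ and whose rows satisfy*
$$\sum_{j\ne i}\Delta(M_{ij})\le\eta\,\min\{1,\Delta(M_{ii})\}.$$

### A.2 Completing the Labels

In this subsection $\beta\in\mathbb R^\ell$ and a finite set $\Lambda\subset\mathbb Z^\ell$ are fixed, and $B$ is a real $n\times n$ matrix of rank at most $r$.

**Definition A.3 (Labelling, null vector, completion).** A *labelling* of $B$ assigns a point $z_{ij}\in\Lambda$ to each pair $i\ne j$.

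- The *defect* of row $i$ is $\sum_{j\ne i}|B_{ij}-\beta\cdot z_{ij}|$.
- A *null vector* is a nonzero $x\in\mathbb Z^n$ such that $\sum_{j\ne i}x_jz_{ij}=0$ for every $i$ with $x_i=0$.
- A *completion of size $s$* consists of a set $J$ of at most $s$ indices, together with points $y_j\in\mathbb R^s$ and linear maps $\Phi_i:\mathbb R^s\to\mathbb R^\ell$ for the indices outside $J$. It must satisfy $\Phi_i(y_j)=z_{ij}$ for all distinct $i,j\notin J$. Its *diagonal labels* are $z_{ii}=\Phi_i(y_i)$, which need not lie in $\Lambda$.

**Lemma A.4 (Null vectors give a completion).** *Let $\mathcal X$ be a family of null vectors such that every set of more than $s$ indices contains the support of a member. Then there is a completion of size $s$. Moreover, for each $i\notin J$ some $x\in\mathcal X$ has $x_i\ne0$ and $\sum_jx_jz_{ij}=0$, where the sum includes $j=i$.*

Without defects, linear algebra supplies the null vectors.

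**Lemma A.5 (Exact completion).** *If the coordinates of $\beta$ are linearly independent over $\mathbb Q$ and every row has defect zero, then there is a completion of size $(\ell+1)r$.*

The next lemma is the main step. A polynomially small defect still leaves an exact structure of size $O(r)$.

**Lemma A.6 (Stable completion).** *Let $\beta$ be Diophantine, and fix $A\ge1$, $0<\gamma\le1$ and $0<\theta\le\gamma/(4\ell)$. There are integers $C_0$ and $r_0$, depending only on these data and $\Lambda$, such that the following holds for $r\ge r_0$. Suppose that $n\le r^A$, that all $|B_{ij}|\le r^A$, and that every row has defect at most*
$$\eta=r^{-(\ell-1)/2-\gamma}.$$
*Then there is a completion of size $C_0r$. Each diagonal label is rational with denominator at most $r^\theta$, and $|B_{ii}-\beta\cdot z_{ii}|\le2r^\theta\eta$.*

### A.3 The Count and the Construction

**Lemma A.7 (Counting the diagonal).** *Suppose that $\Lambda$ has $\ell+1+\rho$ points and affinely spans $\mathbb R^\ell$. Let $B\in\mathbb R^{n\times n}$ have rank at most $r$ and a labelling with a completion of size $s$. Suppose that the defect of each row $i$ is strictly less than the distance from $B_{ii}$ to $\beta\cdot\Lambda$. Then at most $r+s$ indices $i\notin J$ have $z_{ii}\in\Lambda$, and*
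$$n\le r+2s+\binom{s+\rho+2}{\rho+2}.$$

**Proposition A.8 (Progressions of roots).** *Suppose that $\alpha,\alpha+h,\dots,\alpha+(e-1)h$ are roots of $f$ and that $\alpha+eh$ is not, for an integer $e\ge1$. Then some $f$-model realizes $\mathrm{AR}_N$ exactly at width $e\lceil N^{1/e}\rceil+2$. Its readout is linear, and its token and matrix norms are bounded independently of $N$.*

## B CONSEQUENCES

The first consequence says which fixed kernels can attain the kernel-rank bound.

**Corollary B.1 (Attaining the kernel rank).** *Let $f$ have degree $p\ge2$. If $f$-models realize $\mathrm{AR}_N$ exactly at width $O(N^{1/p})$, then $f$ has $p$ distinct real roots, and all ratios of their nonzero differences are rational.*

At degree three, the diagonal labels of Lemma A.6 carry enough information to prove the collapse at constant error.

**Proposition B.2 (Cubics at constant error).** *The following holds for almost every cubic $f$ with three real roots, and for every irreducible rational cubic with three real roots. If $f$-models with $T=N^{o(1)}$ realize $\mathrm{AR}_N$ to an error below 1, then their width is at least $N^{1/2-o(1)}$.*

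The last statement shows that the hypotheses on $\epsilon$ and $T$ cannot both be dropped.

**Proposition B.3 (Unbounded logits).** *For every $f$ of degree $p\ge1$ and every $0<\epsilon<1$, some $f$-model realizes $\mathrm{AR}_N$ to error $\epsilon$ at width $O((N/\epsilon)^{2/p}\log N)$.*

For $\epsilon=N^{-a}$ with $0<a<p/4-1$, this width is $o(\sqrt N)$. So for $p\ge5$, the exponent $p/2$ in Corollary 4.2(a) cannot be lowered below $p/4-1$.

## C PROOFS

We prove the lemmas first, then the theorem, then its consequences.

**Proof of Lemma A.1.** The output must depend on the values, so $w\ne0$. Since $W_Kw=0$, the rank of $M$ is less than $d$.

Fix a query $i$. The vector (3) depends on the values only through $\sum_jf(M_{ij})v_j$. Suppose that row $i$ violates dominance. We find $v\in[-1,1]^N$ with $v_i>\epsilon$ that makes this sum zero. If $f(M_{ii})=0$, take the $i$-th standard basis vector. Otherwise choose $v_i\in(\epsilon,1]$ with $v_i|f(M_{ii})|\le\sum_{j\ne i}|f(M_{ij})|$, and choose the other values to cancel the $i$-th term.

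The inputs $v$ and $-v$ give the same output, and their targets are more than $2\epsilon$ apart. This contradicts realization. □

**Proof of Lemma A.2.** We sample indices to reduce the error, and then discard the rows with a large diagonal entry.

Since the real roots are simple, $|f(t)|/\big(\Delta(t)(1+|t|)^{p-1}\big)$ extends to a positive continuous function on $\mathbb R$. It has finite positive limits at $\pm\infty$, so it lies in $[1/c,c]$ for some $c$. Put $a=1+\max_{\alpha\in Z_f}|\alpha|$. Then $\Delta(t)\le a(1+|t|)$ and $|t|\le a+\Delta(t)$. We take $K\ge6$ large in terms of $a$, $c$ and $p$.

*Sampling.* Choose a uniformly random set of $6n$ indices. For each chosen row, consider the ratio $\sum_{j\ne i}|f(M_{ij})|/|f(M_{ii})|$, with the sum over chosen columns. The average of these ratios has expectation at most $\epsilon(6n-1)/(N-1)\le6\epsilon n/N$. Fix a choice whose average is at most this.

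By Markov's inequality, we can keep $3n$ indices whose ratios are at most $12\epsilon n/N\le12\eta/(K\tau^p)$. On these indices,
$$\sum_{j\ne i}\Delta(M_{ij})(1+|M_{ij}|)^{p-1}\le\frac{12c^2\eta}{K\tau^p}\,\Delta(M_{ii})(1+|M_{ii}|)^{p-1}. \tag{5}$$

*Large diagonal entries.* Call $i$ large if $|M_{ii}|>4a\tau$. A large index can exist only if $\tau=\sqrt r$. For large $i$ and $j\ne i$, inequality (5) gives
$$\frac{\Delta(M_{ij})^p}{a^{p-1}}\le\frac{12c^2a}{K\tau^p}\,(2|M_{ii}|)^p.$$
By the choice of $K$, we get $\Delta(M_{ij})\le|M_{ii}|/(4\tau)$. Hence $|M_{ij}|\le a+\Delta(M_{ij})\le|M_{ii}|/(2\sqrt r)$.

Suppose that there are $2r$ large indices. Take their principal submatrix and divide each row by its diagonal entry. The result $P$ has trace $2r$ and $\|P\|_F^2\le3r$. Every real square matrix satisfies $(\operatorname{tr}P)^2\le\operatorname{rank}(P)\,\|P\|_F^2$. So $\operatorname{rank}P\ge4r/3$, which is impossible.

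*The remaining rows.* As $n\ge r$, we can keep $n$ indices that are not large. They satisfy $1+|M_{ii}|\le5a\tau$, and therefore $\Delta(M_{ii})\le5a^2\tau\min\{1,\Delta(M_{ii})\}$. By the choice of $K$, the right side of (5) is at most $\eta\min\{1,\Delta(M_{ii})\}$. This proves the row bound. The off-diagonal entries are then at most $a+1$ in magnitude, and the diagonal entries at most $4a\tau$. □

**Proof of Lemma A.4.** Let $J$ be a maximal set of indices that contains the support of no member of $\mathcal X$. Then $|J|\le s$. For each $j\notin J$, maximality gives $x^j\in\mathcal X$ supported in $J\cup\{j\}$, and necessarily $x^j_j\ne0$. For $i,j\notin J$ define
$$y_j=\big(-x^j_h/x^j_j\big)_{h\in J},\qquad\Phi_i(y)=\sum_{h\in J}y(h)\,z_{ih}.$$
Pad with zeros to reach dimension $s$. If $i\ne j$, then $x^j_i=0$, and the null-vector equation for row $i$ says $\Phi_i(y_j)=z_{ij}$. The definition $z_{ii}=\Phi_i(y_i)$ says $\sum_jx^i_jz_{ij}=0$. □

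**Proof of Lemma A.5.** Choose a set $I$ of at most $r$ indices whose rows span the row space of $B$. Let $S$ be any set of more than $(\ell+1)r$ indices, so that $|S\setminus I|>\ell r$. Consider the equations
$$\sum_{j\in S\setminus I}x_jz_{ij}=0\qquad(i\in I).$$
They are at most $\ell r$ homogeneous equations with integer coefficients, so they have a nonzero integer solution $x$. Extend $x$ by zero.

The rows in $I$ annihilate $x$, and hence $Bx=0$. If $x_i=0$, then $0=(Bx)_i=\beta\cdot\sum_{j\ne i}x_jz_{ij}$. Independence over $\mathbb Q$ gives $\sum_{j\ne i}x_jz_{ij}=0$. Thus $x$ is a null vector supported in $S$, and Lemma A.4 applies. □

**Proof of Lemma A.6.** Fix an integer $C_0>2(A+\ell+2)/\theta$ and put $s=C_0r$. All estimates below hold once $r$ is large. Let $\mathcal X$ consist of the null vectors $x$ with $\|x\|_\infty\le r^\theta$ and $\|Bx\|_\infty\le\eta$. We show that every set $S$ of $s$ indices supports a member of $\mathcal X$.

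*Many vectors have small label sums.* Put $R=\lfloor r^\theta/2\rfloor$. Choose $y$ uniformly from $\{-R,\dots,R\}^S$ and extend it by zero. Call $y$ balanced if
$$\Big\|\sum_{j\ne i}y_jz_{ij}\Big\|_\infty\le\tfrac12r^{1/2+2\theta}\qquad\text{for all }i\in[n].$$
Let $b\ge1$ bound the coordinates of the points of $\Lambda$ in magnitude. Each coordinate of each sum has at most $s$ independent mean-zero terms in $[-Rb,Rb]$. By Hoeffding's inequality, it violates the bound with probability at most $2\exp(-r^{2\theta}/(2C_0b^2))$. There are at most $\ell r^A$ such coordinates, so at least half of all $y$ are balanced. Their number is at least
$$\tfrac12(2R+1)^s\ge r^{\theta s/2}>r^{(A+\ell+2)r}.$$

*Two of them nearly collide.* The vectors $By$ lie in a space of dimension at most $r$, within sup-norm distance $D=sRr^A$ of the origin. By comparing volumes, this ball holds at most $(1+2D/\eta)^r$ points at pairwise distance above $\eta$. Since $1+2D/\eta\le r^{A+\ell+2}$, two distinct balanced vectors have images within $\eta$ of each other. Their difference $x$ is a nonzero integer vector supported in $S$, with $\|x\|_\infty\le r^\theta$ and $\|Bx\|_\infty\le\eta$.

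*The labels cancel exactly.* Let $x_i=0$, and put $u=\sum_{j\ne i}x_jz_{ij}\in\mathbb Z^\ell$. Balance gives $\|u\|_\infty\le r^{1/2+2\theta}$. The defect bound gives
$$|\beta\cdot u|\le|(Bx)_i|+r^\theta\eta\le2r^{-(\ell-1)/2-\gamma+\theta}.$$
If $u\ne0$, then (4) and $\theta\le1/4$ give
$$|\beta\cdot u|\ge c\,r^{-(1/2+2\theta)(\ell-1+\theta)}\ge c\,r^{-(\ell-1)/2-(2\ell-1)\theta}.$$
The lower bound divided by the upper bound is $(c/2)r^{\gamma-2\ell\theta}\ge(c/2)r^{\gamma/2}>1$. So $u=0$, and $x\in\mathcal X$.

*The diagonal.* Lemma A.4 now gives a completion of size $s$. For $i\notin J$, it also gives $x\in\mathcal X$ with $x_i\ne0$ and $\sum_jx_jz_{ij}=0$. Thus $x_iz_{ii}\in\mathbb Z^\ell$, which bounds the denominator. Finally,
$$x_i(B_{ii}-\beta\cdot z_{ii})=(Bx)_i-\sum_{j\ne i}x_j(B_{ij}-\beta\cdot z_{ij}).$$
The right side has magnitude at most $2r^\theta\eta$, and $|x_i|\ge1$. □

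**Proof of Lemma A.7.** We count the indices outside $J$ in two classes.

*Indices with $z_{ii}\in\Lambda$.* The matrix $E_{ij}=B_{ij}-\beta\cdot\Phi_i(y_j)$ has rank at most $r+s$. For an index of this class, $|E_{ii}|$ is at least the distance from $B_{ii}$ to $\beta\cdot\Lambda$. By hypothesis, this exceeds $\sum_{j\ne i}|E_{ij}|$. The principal submatrix of $E$ on the class is therefore strictly diagonally dominant, and hence nonsingular. So the class has at most $r+s$ members.

*Indices with $z_{ii}\notin\Lambda$.* Fix $\ell+1$ affinely independent points of $\Lambda$, and consider barycentric coordinates with respect to them. These coordinates sum to 1. If all those of $z_{ii}$ were in $\{0,1\}$, then $z_{ii}$ would be one of the fixed points. So some coordinate $\lambda$ has $\lambda(z_{ii})\notin\{0,1\}$, and $\lambda(\lambda-1)$ vanishes on the fixed points but not at $z_{ii}$.

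For each of the other $\rho$ points of $\Lambda$, multiply by an affine function that vanishes there and not at $z_{ii}$. The product $P_i$ has degree at most $\rho+2$, vanishes on $\Lambda$, and is nonzero at $z_{ii}$.

The polynomial $P_i\circ\Phi_i$ on $\mathbb R^s$ vanishes at $y_j$ for all $j\ne i$, and not at $y_i$. These polynomials are therefore linearly independent, so there are at most $\binom{s+\rho+2}{\rho+2}$ of them. Adding the two classes and $J$ gives the bound. □

**Proof of Proposition A.8.** Put $b=e\lceil N^{1/e}\rceil$, so that $\binom be\ge(b/e)^e\ge N$. Give the keys distinct $e$-element sets $S_1,\dots,S_N\subseteq[b]$. Embed key $j$ with value $v$ as $(\mathbf 1_{S_j},1,v)$, and query $i$ as $(\mathbf 1_{S_i},1,0)$. Take
$$W_K=\operatorname{diag}(I_b,1,0),\qquad W_Q=\operatorname{diag}(hI_b,\alpha,0).$$
The logit is $\alpha+h|S_i\cap S_j|$, which is a root of $f$ exactly when $i\ne j$. Let $W_V$ keep only the last coordinate and divide it by $f(\alpha+eh)$. The query token contributes zero to that coordinate. So the last coordinate of (3) is the requested value. □

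**Proof of Theorem 4.1.** Let $B$ be obtained by subtracting $\alpha_0$ from every entry of $M$. It has rank at most $d$. Choose each label $z_{ij}$ so that $\alpha_0+\beta\cdot z_{ij}$ is a root nearest to $M_{ij}$. The defect of row $i$ is then $\sum_{j\ne i}\Delta(M_{ij})$. The distance from $B_{ii}$ to $\beta\cdot\Lambda$ is $\Delta(M_{ii})$, which is positive.

(i) Every defect is zero. Lemma A.5 gives a completion of size $(\ell+1)d$, and Lemma A.7 gives (1).

(ii) We may assume $\gamma\le1$. Take $C_0$ and $r_0$ from Lemma A.6, with $A=\rho+3$ and $\theta=\gamma/(4\ell)$. Put
$$r=\max\{d,r_0\},\quad s=C_0r,\quad\eta=r^{-(\ell-1)/2-\gamma},\quad n=r+2s+\binom{s+\rho+2}{\rho+2}+1.$$
Then $n=O(r^{\rho+2})$. Enlarge $r_0$ so that $\eta\le1/2$, $n\le r^A$ and $K\sqrt r+|\alpha_0|\le r^A$.

Suppose that $N\ge Kn(1+\epsilon\tau^p/\eta)$, where $\tau=\min\{T,\sqrt r\}$. Lemma A.2 gives an $n\times n$ principal submatrix in which the defect of row $i$ is at most $\eta$ and strictly below $\Delta(M_{ii})$. Lemma A.6 gives the corresponding submatrix of $B$ a completion of size $s$. Lemma A.7 then contradicts the choice of $n$.

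Hence $N<Kn(1+\epsilon\tau^p/\eta)$. Since $r\le r_0d$, this gives (2). □

**Proof of Theorem 1.1.** Parts (i) and (ii) follow from Lemma A.1 and Theorem 4.1.

For (iii), let $\alpha<\alpha+h$ be the two largest real roots. Then $\alpha+2h$ is not a root, so Proposition A.8 applies with $e=2$.

For the second claim, take as roots $0,1,\dots,\rho'+1$, together with the square roots of $p-\rho'-2$ distinct primes. These square roots and 1 are linearly independent over $\mathbb Q$. So $\ell=p-1-\rho'$, and the relation rank is $\rho'$. The roots are Diophantine by Schmidt's theorem, and Proposition A.8 applies with $e=\rho'+2$. □

**Proof of Proposition 3.3.** (a) Polynomials with a repeated root form a null set. Near any other polynomial $\sum_ua_ut^u$, the number $m$ of real roots is constant. The roots vary smoothly, with $\partial\alpha/\partial a_u=-\alpha^u/f'(\alpha)$. This Jacobian is a rescaled Vandermonde matrix of rank $m$. So the map from the coefficients to the vector of differences $(\alpha-\alpha_0)_{\alpha\ne\alpha_0}\in\mathbb R^{m-1}$ is a submersion, and it pulls null sets back to null sets.

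It remains to see that almost every $\beta\in\mathbb R^\ell$ is Diophantine, since (4) also rules out integer relations. Inside a fixed box, the set where $|\beta\cdot u|<\|u\|_\infty^{-(\ell-1)-\theta}$ has measure $O(\|u\|_\infty^{-\ell-\theta})$. This is summable over nonzero $u\in\mathbb Z^\ell$. By Borel–Cantelli, almost every $\beta$ lies in only finitely many of these sets. Almost every $\beta$ also has $\beta\cdot u\ne0$ for all nonzero $u$, and the two facts give (4). Let $\theta$ run through $1,1/2,1/3,\dots$.

(b) Suppose that $\sum n_\alpha\alpha=0$ and $\sum n_\alpha=0$, with $n_{\alpha_1}\ne0$. Average the first equation over the stabilizer of $\alpha_1$, which is transitive on the other complex roots. Writing $\sigma$ for the sum of all roots, we get
$$n_{\alpha_1}\Big(\alpha_1-\frac{\sigma-\alpha_1}{p-1}\Big)=0.$$
So $\alpha_1=\sigma/p$ is rational, which contradicts transitivity. Hence $\rho=0$, and Schmidt's theorem supplies (4). □

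**Proof of Corollary 4.2.** Here $\rho=0$ and $\ell=m-1\le p-1$.

(a) With $\gamma=1$, inequality (2) gives $N\le Cd^2(1+\epsilon d^p)$. If $d\le\sqrt N$, then $\epsilon d^p\le1$, and so $N\le2Cd^2$. In every case $d=\Omega(\sqrt N)$. Theorem 1.1(iii) gives the upper bound.

(b) For every $\gamma>0$, inequality (2) gives $N\le2CT^pd^{(m+2)/2+\gamma}$. □

**Proof of Corollary B.1.** By Lemma A.1, the off-diagonal logits are roots and the diagonal logits are not. This is impossible for $N\ge2$ if $f$ has no real root. If it has exactly one, subtracting it from every entry leaves a nonsingular diagonal matrix, so $d\ge N$. Otherwise (1) forces $p\le\rho+2=m+1-\ell$. Hence $m=p$ and $\ell=1$. □

**Proof of Proposition B.2.** Let $\alpha_0,\alpha_1,\alpha_2$ be the roots, and put $\alpha=(\alpha_2-\alpha_0)/(\alpha_1-\alpha_0)$. We show that a narrow model would make $\alpha$ too close to a root of an integer quadratic.

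*The arithmetic input.* We claim that, for some $c>0$,
$$|Q(\alpha)|\ge cH^{-7} \tag{6}$$
for every nonzero integer polynomial $Q$ of degree at most two, where $H$ is its largest coefficient in magnitude.

There are $O(H^2)$ such polynomials for each $H$. Each has magnitude below $H^{-7}$ on a set of measure $O(H^{-7/2})$. Borel–Cantelli gives (6) for almost every $\alpha$, and so for almost every cubic with three real roots.

For an irreducible rational cubic, the Galois group contains a 3-cycle that sends $\alpha$ to $1/(1-\alpha)$. If $\alpha$ had degree at most two, this cycle would fix it. But $\alpha(1-\alpha)=1$ has no real solution. So $1,\alpha,\alpha^2$ are linearly independent over $\mathbb Q$, and Schmidt's theorem gives (6).

*Trimming.* Suppose that $N\ge d^{2+\xi}$ for a fixed $\xi\in(0,1]$ and arbitrarily large $N$. Put $r=\lfloor N^{1/(2+\xi)}\rfloor\ge d$ and $r'=2r^2$, so that $T=r^{o(1)}$. Take $C_0$ from Lemma A.6 with
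$$\ell=1,\quad\beta=1,\quad\Lambda=\{0,1\},\quad A=2,\quad\gamma=\xi/8,\quad\theta=\gamma/40.$$
Put $s=C_0r'$ and $n=r+4s+1$. Apply Lemma A.2 with $\eta=r^{-\xi/2}$, which needs only $N\ge r^{2+\xi/2+o(1)}$.

Apply $t\mapsto(t-\alpha_0)/(\alpha_1-\alpha_0)$ to every entry of the trimmed matrix, and call the result $B$. It has rank at most $r$ and entries $O(T)$, and the roots become $0,1,\alpha$. Label $B$ by nearest roots, using the vector $(1,\alpha)$ and the set $\Lambda^*=\{(0,0),(1,0),(0,1)\}$. Its defects are $O(\eta)$ and satisfy the hypothesis of Lemma A.7.

*Completing one coordinate at a time.* Let $g_1,g_2$ be the quadratics for which $(g_1,g_2)$ sends $0,1,\alpha$ to $(0,0),(1,0),(0,1)$. They have no constant term, so applying $g_a$ entrywise to $B$ gives a matrix of rank at most $r^2+r\le r'$. Its entries are $O(T^2)$. Label it by the $a$-th coordinates of the labels of $B$. Its defects are $O(\eta)$, which is at most $r'^{-\gamma}$ for large $r$.

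Lemma A.6, with $r'$ in place of $r$, completes each of the two labellings at size $s$. Take the union of the two sets $J$ and concatenate the points. This completes the labelling of $B$ at size $2s$.

By Lemma A.7 and the choice of $n$, some diagonal label $z_{ii}=(u_1,u_2)$ lies outside $\Lambda^*$. Put $t=B_{ii}$. By Lemma A.6, each $u_a$ has denominator at most $r'^{\theta}$, and $|g_a(t)-u_a|\le2r'^{\theta-\gamma}$.

*The contradiction.* Interpolation gives the identities $t=g_1(t)+\alpha g_2(t)$ and $t^2=g_1(t)+\alpha^2g_2(t)$. Hence the polynomial
$$Q(X)=(u_1+u_2X)^2-u_1-u_2X^2$$
satisfies $|Q(\alpha)|\le r'^{\theta-\gamma+o(1)}$. Its coefficients are $u_1^2-u_1$, $2u_1u_2$ and $u_2^2-u_2$. They do not all vanish, because $(u_1,u_2)\notin\Lambda^*$.

Multiply $Q$ by the square of the product of the two denominators. The result is a nonzero integer polynomial with $H\le r'^{4\theta+o(1)}$, whose value at $\alpha$ has magnitude at most $r'^{5\theta-\gamma+o(1)}$. By (6), that magnitude is at least $r'^{-28\theta-o(1)}$. Since $33\theta<\gamma$, this fails for large $N$. □

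**Proof of Proposition B.3.** Put $b=\lceil2\ln(2N^2)(N/\epsilon)^{2/p}\rceil$. By Hoeffding's inequality and a union bound, there are unit vectors $\psi_1,\dots,\psi_N\in\{\pm b^{-1/2}\}^b$ with $|\langle\psi_i,\psi_j\rangle|\le(\epsilon/N)^{1/p}$ for $i\ne j$.

Embed key $j$ with value $v$ as $(\psi_j,v)$, and query $i$ as $(\lambda\psi_i,0)$. Let $W_Q$ and $W_K$ project onto the first $b$ coordinates. Let $W_V$ keep only the last coordinate and divide it by $f(\lambda)$, and read out that coordinate. The error on query $i$ is at most
$$\sum_{j\ne i}\left|\frac{f(\lambda\langle\psi_i,\psi_j\rangle)}{f(\lambda)}\right|.$$
As $\lambda\to\infty$, this tends to $\sum_{j\ne i}|\langle\psi_i,\psi_j\rangle|^p<\epsilon$. Any sufficiently large $\lambda$ therefore works. □

## D SCOPE, ATTRIBUTION AND DISCUSSION

**Remark D.1 (Relation to the completeness theorem).** Nothing here contradicts the degree hierarchy of Anonymous (2026), whose polynomial architecture may choose its feature map. Our results limit how far that hierarchy extends to fixed dot-product kernels. For exact one-head recall, a kernel with at least two real roots can beat the exponent of a quadratic only if it lies in a null set. For generic kernels, the lower bound $\Omega(N^{1/p})$ improves to $\Omega(\sqrt N)$ and no further.

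**Remark D.2 (What is borrowed).** Lemma A.1 is the argument of Remark D.8 of Anonymous (2026), with a slightly better constant. Proposition B.3 rescales the construction in that remark. The trace inequality in Lemma A.2 and the dimension count in Lemma A.7 are standard rank tools; see Alon (2009). The pigeonhole step in Lemma A.6 follows the proof of Siegel's lemma. The set system in Proposition A.8 is the usual extremal example for the theorem of Ray-Chaudhuri and Wilson (1975). The use of interpolating polynomials in Proposition B.2 follows the exact argument of Nozaki (2011).

**Remark D.3 (The hypotheses).** A bound on the number of heads is necessary. The finite differences of $f$ have every degree from $p$ down to 0, so $f(t),f(t+1),\dots,f(t+p)$ span the polynomials of degree at most $p$. Thus $p+1$ heads can jointly implement $t(t-1)\cdots(t-p+1)$ and reach width $O(N^{1/p})$.

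Part (ii) of Theorem 1.1 assumes simple real roots, so it concerns kernels that take both signs. Its constant depends on the kernel, and we give no explicit value for it. We make no claim about deeper models, or about keys that read the values.

**Remark D.4 (Beyond polynomials).** The proof of (1) uses only that the off-diagonal entries lie in a finite set and the diagonal entries do not. It therefore covers any kernel $f$ with finitely many real zeros, provided there are at least two.

It also applies to squared-distance matrices, which have rank at most $d+2$ for points in $\mathbb R^d$. A set with $m\ge2$ distances, whose squares have relation rank $\rho$, has $O_m(d^{\rho+2})$ points. This improves the exponent in the bound $\binom{d+m}{m}$ of Bannai, Bannai and Stanton (1983), unless all differences of squared distances have rational ratios.

**Remark D.5 (What remains open).** Take a generic kernel with $m\ge4$ real roots, at constant error and with polylogarithmic logits. We have shown that its optimal width lies between $N^{2/(m+2)-o(1)}$ and $O(\sqrt N)$, and we have not determined it. The exponent $\rho+2$ in (1) is attained by some kernel for each $\rho$, but we do not claim that every kernel attains it.
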